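\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\widehat{\mathcal{B}}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{On Binscatter with Feedback:\\ Gaussian Inference for Most Coefficients without a Stable Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for binned scatter plots is usually justified by conditioning on the regressors. This argument fails when regressors respond to past outcomes. Its standard substitute, a Gram matrix with a nonrandom limit, fails for unit roots and for many adaptive experiments. We show that when there are many coefficients, most of them need neither.

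First, we consider least squares with homoskedastic martingale errors having bounded conditional fourth moments, vanishing leverage, and a Gram matrix confined to a class with eigenvalues bounded above and below. The standardized estimator is Gaussian under every feedback rule, up to vanishing mean square error per coordinate, if and only if a Gaussian width of the class vanishes. In fixed dimension this is the stability condition of Lai and Wei. In growing dimension it is much weaker.

Second, we consider quantile-spaced binscatter with heteroskedastic martingale errors. The usual intervals have nominal coverage for all but a vanishing fraction of the $J$ dots when $J\to\infty$, $J/n\to0$, and the regression function varies little within most bins. The regressor need only satisfy tightness and a density condition on the gap between two observations, weighted by the error variances. Finitely many bounded controls are allowed under further conditions. Exceptional dots can occur, so the results do not extend to uniform bands.
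\end{abstract}

\section*{Introduction}

A binned scatter plot sorts the sample by a regressor, cuts it into $J$ groups of equal size, and draws one dot per group. \citet[CCFF hereafter]{CCFF} gave this device a formal basis. They showed how to adjust the dots for controls and how to attach standard errors, allowing for breakpoints that are estimated from the data. Their Gaussian approximation assumes random sampling and conditions on all the regressors.

Often, however, today's regressor responds to yesterday's outcome. Tax rates may react to past innovation, valuation ratios move with past returns, and an adaptive experiment assigns doses using earlier responses. We call this \emph{feedback}. Under feedback the errors are not centered given the whole design. Quantile bins add a second difficulty: the bin that contains an observation depends on future regressors, so the sum of the errors in a bin is not a martingale.

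The classical replacement for conditioning is the stability condition of \citet{LaiWei}, which asks the rescaled Gram matrix to converge in probability to a nonrandom limit. When the Gram matrix stays random, $t$-statistics need not be normal, as the unit root autoregression shows. In this paper we ask how many coefficients of a large regression feedback can distort, and what feature of the design determines the answer.

The main idea is that one can still condition on a \emph{short description} of the design. Doing so makes the Gram matrix nearly nonrandom. The cost is a shift of the standardized estimator, whose expected squared length is at most twice the entropy of the description, in any dimension. A shift of bounded length can ruin inference on one coefficient, but not on a positive fraction of many. We develop this idea into three results.

The first concerns the binscatter of CCFF, with no change to the estimator or its standard errors (Theorem~\ref{thm:bins}). Let the errors be martingale differences with nondegenerate conditional variances and bounded conditional fourth moments. Suppose that the rescaled regressor is tight, and that the gap between two randomly chosen observations has a bounded density that is continuous at zero. The gap condition must hold uniformly in the sample size $n$, and also when pairs are weighted by the error variances. Let $J\to\infty$ and $J/n\to0$, and let the regression function have total variation $o_\P(J)$ over the sample range. Then all but a vanishing fraction of the $J$ $t$-statistics are close to independent standard normal variables. No stationarity, mixing or weak convergence is assumed. A fixed number of bounded controls can be included under a similar gap condition, a rank condition, a bounded sample range, and undersmoothing.

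The second result identifies what replaces stability in general linear regression (Theorems~\ref{thm:ls} and~\ref{thm:iff}). Here the errors are homoskedastic, leverage vanishes, and the $K\times K$ Gram matrix lies in a class $\V$ with eigenvalues in a fixed interval $[1,\Lambda]$. Define
\begin{equation}\label{eq:width}
\Gamma(\V)=\frac{1}{\sqrt K}\,\sup_{\|e\|=1}\E\Big[\sup_{V\in\V}\xi'Ve\Big],\qquad \xi\sim\mathsf N(0,I_K).
\end{equation}
The standardized least squares estimator is Gaussian under every such design, up to vanishing mean square error per coordinate, \emph{if and only if} $\Gamma(\V)\to0$. One consequence is that a sampling policy that depends smoothly on $p$ parameters, updated in any way, leaves most $t$-statistics normal when $p/K\to0$ and leverage is $o(1/\log K)$.

The third result is the coupling inequality behind the other two (Theorem~\ref{thm:coupling}). It writes a Brownian stochastic integral with a data-selected integrand as a Gaussian vector plus two errors. One error is bounded by a trace norm and the other by an entropy, with constants free of the dimension.

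These results concern most coefficients, and under our assumptions this restriction is necessary. A prespecified dot can be badly distorted, and the usual uniform band can have coverage tending to zero (Example~\ref{ex:band}). Theorem~\ref{thm:bins} also does not cover a growing number of fixed effects.

Section~\ref{sec:setup} introduces the model and Section~\ref{sec:unc} gives the binscatter result. Section~\ref{sec:ls} treats general least squares. Section~\ref{sec:theory} presents the coupling, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection*{Related Literature}

Work on adaptive experiments, surveyed by \citet{BibautKallus}, usually restores normality in one of two ways. Some authors modify the estimator \citep{Deshpande,Hadad}. Others establish stability, either of the whole Gram matrix \citep{Praharaj} or in the direction of one target \citep{Shen}. We keep the ordinary estimator, and no single coefficient needs to have a stable variance. \citet{RussoZou} and \citet{Shin} bound the bias of a selected sample mean by the information used to select it. Our entropy term is in the same spirit, but it measures the design and controls a joint distribution.

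In nonstationary time series, it is known that nonparametric $t$-statistics can be normal when parametric ones are not \citep{WangPhillips,Wang,Duffy}. That work treats kernel estimators at finitely many points and relies on a limit theory for the regressor. \citet{ZhaoWu} obtain uniform bands for stationary series. \citet{LiLiao} and \citet{CMU} give Gaussian couplings for martingales, which require the quadratic variation to be close to a matrix known at the outset.

Our proofs borrow several ideas. The relation between entropy and drift is due to \citet{Follmer} and \citet{Yor}. We embed the errors as in \citet{Bass}; see \citet{EMZ} for martingale embeddings in high-dimensional limit theorems. Adding independent noise to complete a quadratic variation is a standard device. Our rule for freezing saturated directions resembles the walk of \citet{LovettMeka}. The gap condition is a discrete version of the two-point criteria for occupation densities reviewed by \citet{GemanHorowitz}. The decoupling step in Lemma~\ref{lem:net} is familiar from the study of chaos processes \citep{KMR}.

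\section{Binscatter and Feedback}\label{sec:setup}

We observe $(y_t,x_t,\bw_t')$, $t=1,\dots,n$, where $x_t$ is scalar and $\bw_t$ contains a fixed number $d\ge0$ of controls. The model is
\[
y_t=\mu(x_t)+\bw_t'\gamma+\epsilon_t .
\]
The law of the data, including $\mu$, may change with $n$. Constants $C$ do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm.

\begin{assumption}[Errors]\label{ass:err}
There is a filtration $(\F_t)$ such that $(x_t,\bw_t)$ is $\F_{t-1}$-measurable, $\epsilon_t$ is $\F_t$-measurable, $\|\bw_t\|\le C$, and
\[
\E[\epsilon_t|\F_{t-1}]=0,\qquad \sigma_t^2:=\E[\epsilon_t^2|\F_{t-1}]\ge 1/C,\qquad \E[\epsilon_t^4|\F_{t-1}]\le C .
\]
\end{assumption}

Put $N=n/J$. The breakpoints are $\hat q_0=-\infty$ and the order statistics $\hat q_j=x_{(\lfloor jN\rfloor)}$, and the bins are $\B_j=(\hat q_{j-1},\hat q_j]$. In the absence of ties, bin $j$ holds $N_j$ observations with $|N_j-N|\le1$. A bar with subscript $j$ denotes an average over bin $j$, and $\bar\bw$ is the sample mean of the controls.

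Let $\widehat\gamma$ and $\widehat\epsilon_t$ be the coefficient on $\bw_t$ and the residual from regressing $y_t$ on the bin indicators and $\bw_t$. The covariate-adjusted dot of CCFF, its target, and its robust $t$-statistic are
\[
\widehat\Upsilon_j=\bar y_j-(\bar\bw_j-\bar\bw)'\widehat\gamma,\qquad
\Upsilon_j=\frac1{N_j}\sum_{x_t\in\B_j}\mu(x_t)+\bar\bw'\gamma,\qquad
T_j=\frac{\widehat\Upsilon_j-\Upsilon_j}{\widehat\sigma_j/\sqrt{N_j}},
\]
where $\widehat\sigma_j^2=N_j^{-1}\sum_{x_t\in\B_j}\widehat\epsilon_t^{\,2}$, and $T_j=\infty$ if $\widehat\sigma_j=0$. The target is the bin average of the adjusted regression function. When $\mu$ is twice differentiable, it differs from $\mu(\bar x_j)+\bar\bw'\gamma$ by at most $\sup|\mu''|/8$ times the squared range of the regressor in the bin.

\subsection{A Spurious Binscatter}

Assumption~\ref{ass:err} alone does not even make the plot consistent. The following binary search is known from the study of adversarial sampling \citep{BenEliezer}.

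\begin{example}\label{ex:search}
Let $\mu=0$ and $d=0$, let the $\epsilon_t$ be independent random signs, and put $x_t=\sum_{s<t}2^{-s}\epsilon_s$. Then $x_t<x_{n+1}$ if $\epsilon_t=1$, and $x_t>x_{n+1}$ if $\epsilon_t=-1$. Apart from at most one dot, the plot is an exact step from $1$ to $-1$, although the regression function is zero.
\end{example}

\subsection{A Condition on Gaps}

The design in Example~\ref{ex:search} stores the errors in the fine arrangement of the regressors. We rule this out with a condition that involves only pairs of observations. Call $\omega_t$ a \emph{mark} if it is the constant $1$, the variance $\sigma_t^2$, or a coordinate of $\bw_t$.

\begin{assumption}[Gaps]\label{ass:gap}
\textup{(i)} $\lim_{A\to\infty}\limsup_n n^{-1}\sum_t\P[|x_t|>A]=0$.
\textup{(ii)} For each mark, the signed measure
\[
D\mapsto \frac1{n^2}\sum_{s\ne t}\E\big[\omega_s\omega_t\I(x_t-x_s\in D)\big]
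\]
has a Lebesgue density $g_n^\omega$ with $|g_n^\omega|\le C$, and $\sup_{|v|\le\delta_n}|g^\omega_n(v)-g_n^\omega(0)|\to0$ whenever $\delta_n\to0$.
\end{assumption}

With constant variance and no controls, (ii) is a condition on one univariate distribution, that of the gap between two observations drawn at random. Bin membership depends only on ranks, so it is enough that the assumption holds after a nonrandom increasing transformation of $x_t$, which may depend on $n$. For a random sample whose regressor has a bounded density, $g_n^\omega$ is a convolution of square integrable functions, and the assumption holds. It also holds in the following dependent cases.

\begin{prop}[Examples]\label{prop:ex}
Assumption~\ref{ass:gap} holds in each of these cases.
\begin{enumerate}
\item[(a)] \emph{Noisy feedback.} $x_t=\pi_t+\nu_t$ with $|\pi_t|\le C$, and each mark equals $\psi_t(x_t)$ for a random function $\psi_t$ with supremum norm and Lipschitz constant at most $C$. The shock $\nu_t$ has a fixed, bounded, uniformly continuous density. It is independent of the collection formed by $\pi_t$, the functions $\psi_t$, and all earlier regressors and marks.
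\item[(b)] \emph{Any autoregressive root.} The marks are constant and $x_t=X_t/\mathrm{sd}(X_n)$, where $X_0=0$, $X_t=\rho_nX_{t-1}+\nu_t$ and $|\rho_n|\le1$. The $\nu_t$ are i.i.d.\ from a fixed law with mean zero, unit variance and integrable characteristic function.
\item[(c)] \emph{Gaussian regressors.} The marks are constant, and $(x_t)$ is centered Gaussian with $\E x_t^2\le C$ and $\E(x_t-x_s)^2\ge C^{-1}(|t-s|/n)^{2a}$ for a fixed $a\in[0,1)$.
\end{enumerate}
\end{prop}

In (a), $\pi_t$ may be any bounded function of past outcomes. In (b) and (c), the errors may depend on future regressors in any way compatible with Assumption~\ref{ass:err}.

\section{Quantifying Uncertainty}\label{sec:unc}

Let $v_n$ be the total variation of $\mu$ over the sample range $[x_{(1)},x_{(n)}]$.

\begin{thm}[Binscatter under Feedback]\label{thm:bins}
Let Assumptions~\ref{ass:err} and~\ref{ass:gap} hold, with $J\to\infty$, $J/n\to0$ and $v_n=o_\P(J)$. If $d\ge1$, suppose also that $\max_t|x_t|=O_\P(1)$, that $nv_n^2/J^3\to_\P0$, and that the smallest eigenvalue of
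$n^{-1}\sum_j\sum_{x_t\in\B_j}(\bw_t-\bar\bw_j)(\bw_t-\bar\bw_j)'$
exceeds $1/C$ with probability approaching one. Then, on an enlarged probability space, there are independent standard normal variables $G_1,\dots,G_J$ such that
\begin{equation}\label{eq:main}
\frac1J\sum_{j=1}^J\E\min\{|T_j-G_j|,1\}\to0 .
\end{equation}
\end{thm}

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. By Markov's inequality and the law of large numbers, \eqref{eq:main} gives
\[
\frac1J\sum_{j=1}^J\sup_{c}\big|\P[T_j\le c]-\Phi(c)\big|\to0
\qquad\text{and}\qquad
\frac1J\sum_{j=1}^J\I(|T_j|\le z_\alpha)\to_\P1-\alpha .
\]
Thus the usual interval has asymptotically nominal coverage at every dot outside a nonrandom set of $o(J)$ dots. In a single realized plot, a fraction close to $1-\alpha$ of the intervals cover their targets. The researcher does not need to know the feedback rule or the persistence of the regressor.

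The exceptional set cannot be removed.

\begin{example}\label{ex:band}
Take the errors of Example~\ref{ex:search}, with $\mu=0$ and $d=0$. Let the $\nu_t$ be independent and uniform on $[0,1]$, and put $n_0=\lceil3N\rceil$. Set $x_t=2^{n_0+2}(2+\sum_{s<t}2^{-s}\epsilon_s)+\nu_t$ for $t\le n_0$, and $x_t=\nu_t$ afterwards. Every gap has density at most one, and all but a fraction $O(1/J)$ of the gaps have the same triangular density. Hence Theorem~\ref{thm:bins} applies. With probability approaching one, more than $N+1$ of the first $n_0$ errors are negative, and these have the largest regressors. The last dot then equals $-1$ and has standard error zero. Every band of the form $\widehat\Upsilon_j\pm c_n\widehat\sigma_j/\sqrt{N_j}$ therefore has coverage tending to zero.
\end{example}

\begin{remark}[Comparison with the literature]
CCFF obtain a uniform approximation under random sampling. \citet{Duffy} obtains normality of kernel $t$-statistics at every finite set of points for autoregressive regressors. Theorem~\ref{thm:bins} implies neither result. It adds a joint approximation for a growing number of dots, with bins that depend on the future, for regressors that need not have any limit law.
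\end{remark}

\section{How Much Feedback Can Least Squares Tolerate?}\label{sec:ls}

The phenomenon is not special to bins. Consider the regression $y_t=z_t'\beta+\epsilon_t$ with $z_t\in\R^K$, where the regressors have been rescaled by a nonrandom matrix so that their Gram matrix is of order one.

\begin{assumption}[Adaptive Regression]\label{ass:ls}
The vector $z_t$ is $\F_{t-1}$-measurable and $\|z_t\|^2\le h$ for a constant $h>0$. The error $\epsilon_t$ is $\F_t$-measurable, with $\E[\epsilon_t|\F_{t-1}]=0$, $\E[\epsilon_t^2|\F_{t-1}]=1$ and $\E[\epsilon_t^4|\F_{t-1}]\le\kappa$.
\end{assumption}

Let $\widehat\beta$ be the least squares estimator, and define
\[
V=\sum_tz_tz_t',\qquad Z=V^{1/2}(\widehat\beta-\beta),\qquad t_k=\frac{\widehat\beta_k-\beta_k}{\sqrt{(V^{-1})_{kk}}} .
\]
A \emph{class} is a nonempty compact set $\V$ of symmetric $K\times K$ matrices with eigenvalues in $[1,\Lambda]$. Its width $\Gamma(\V)$ was defined in \eqref{eq:width}.

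\begin{thm}[Finite Sample Bound]\label{thm:ls}
Let Assumption~\ref{ass:ls} hold and let $\V$ be a class. On an enlarged probability space there are $G\sim\mathsf N(0,I_K)$ and standard normal variables $G_1^*,\dots,G_K^*$, not necessarily independent, such that
\[
\frac1K\,\E\Big[\I(V\in\V)\Big(\|Z-G\|^2+\sum_{k=1}^K(t_k-G_k^*)^2\Big)\Big]
\le C\Big(\sqrt{\Gamma(\V)}+\sqrt h+\P[V\notin\V]\Big).
\]
The constant $C$ depends only on $\Lambda$ and $\kappa$.
\end{thm}

We do not claim that the exponents in this bound are optimal. The condition that the width vanishes, however, cannot be weakened.

\begin{thm}[Necessity and Sufficiency]\label{thm:iff}
Fix $\Lambda$ and $\kappa\ge3$, and let $\V_1,\V_2,\dots$ be classes of any dimensions $K_1,K_2,\dots$. Call a sequence of regressions, of any sample sizes, admissible if the $i$-th satisfies Assumption~\ref{ass:ls} with $h=h_i\to0$ and has $V\in\V_i$ almost surely. The following are equivalent.
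\begin{enumerate}
\item[(a)] $\Gamma(\V_i)\to0$.
\item[(b)] Along every admissible sequence, $Z$ can be coupled with $G\sim\mathsf N(0,I_{K_i})$ so that $\E\|Z-G\|^2=o(K_i)$.
\item[(c)] Along every admissible sequence, $\|\E\widehat\beta-\beta\|^2=o(K_i)$.
\end{enumerate}
If (a) fails, then (b) and (c) each fail for two-stage designs with i.i.d.\ Gaussian errors.
\end{thm}

If $D$ is the diameter of $\V$ in operator norm, then
\[
D/\sqrt{2\pi K}\le\Gamma(\V)\le D .
\]
For bounded $K$, condition (a) is therefore the stability condition $D\to0$. As $K$ grows the two conditions separate. For example, let the regressors be the indicators of $K$ nonrandom bins, so that the diagonal of $V$ is a rescaled histogram. If $\V$ consists of the histograms with values in $[1,\Lambda]$ and total variation at most $b$, summation by parts and Doob's inequality give $\Gamma(\V)\le2(\Lambda+b)/\sqrt K$. This vanishes although every bin count may remain random.

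Low rank alone is not enough. For $\Lambda>1$, the class $\{I+(\Lambda-1)ee':\|e\|=1\}$ has width bounded away from zero as $K\to\infty$. Feedback that is free to choose a single direction can thus bias the estimator by as much as its whole sampling error, up to a constant.

Taking convex hulls does not change $\Gamma$. This gives a result for experiments in which the sampling policy is revised continually.

\begin{coro}[Policies with Few Parameters]\label{coro:policy}
Let Assumption~\ref{ass:ls} hold. Let $(\mathcal H_t)$ be a filtration for which $z_s$ is $\mathcal H_t$-measurable when $s<t$. Suppose that $n\E[z_tz_t'|\mathcal H_t]=\Sigma(\pi_t)$, where $\pi_t$ is any $\mathcal H_t$-measurable point of the closed unit ball of $\R^p$. Suppose that the nonrandom map $\Sigma$ is $L$-Lipschitz in operator norm and has eigenvalues in $[2,\Lambda-1]$. If $L$, $\Lambda$ and $\kappa$ are fixed, $p/K\to0$ and $h\log(2K)\to0$, then there are standard normal $G_k^*$ with $K^{-1}\sum_k(t_k-G_k^*)^2\to_\P0$.
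\end{coro}

The corollary applies to a contextual experiment with i.i.d.\ contexts and a correctly specified linear model, in which $\pi_t$ indexes the current assignment rule. The rule need not converge, and the analyst need not know it.

\section{Theoretical Foundations}\label{sec:theory}

Theorems~\ref{thm:bins} and~\ref{thm:ls} rest on one inequality. We state it for Brownian integrals, to which martingale errors can be reduced (Lemma~\ref{lem:embed}). For a random variable $\widehat\theta$ with finitely many values, write $H(\widehat\theta)=\sum_\theta p_\theta\log(1/p_\theta)$, where $p_\theta=\P[\widehat\theta=\theta]$.

\begin{thm}[Coupling Given a Description]\label{thm:coupling}
Let $W$ be a Brownian motion on $[0,n]$ in a filtration $(\G_s)$, and let $\widehat\theta$ be any random variable with finitely many values. For each value $\theta$, let $a^\theta$ be a predictable $\R^K$-valued process with $\E\int_0^n\|a_s^\theta\|^2ds<\infty$. On the event $\{\widehat\theta=\theta\}$, put
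\[
M=\int_0^na_s^\theta\,dW_s,\qquad Q=\int_0^na_s^\theta (a_s^\theta)'\,ds .
\]
Then, on an enlarged probability space, there is $G\sim\mathsf N(0,I_K)$, independent of $\widehat\theta$, such that
\[
M=G+r+Q^{1/2}b,\qquad \E\|r\|^2\le\E\|Q-I\|_1,\qquad \E\|b\|^2\le2H(\widehat\theta).
\]
\end{thm}

The variable $\widehat\theta$ may depend on the whole sample. Taking it constant gives a quantitative form of the stability argument. At the other extreme, suppose that the errors in Section~\ref{sec:ls} are conditionally Gaussian and that $V$ is nonsingular with finitely many possible values. Taking $\widehat\theta=V$ gives $Q=I$, and hence
\[
\E\|Z-G\|^2\le2H(V)
\]
in every dimension and under every feedback rule.

Our proofs use descriptions between these extremes. For binscatter, $\widehat\theta$ records the approximate position of every $m$-th breakpoint, with one local variance for each group of $m$ bins. Assumption~\ref{ass:gap} allows the other breakpoints to be recovered by interpolation. The entropy is of order $J(\log m)/m$, which is a small fraction of $J$ when $m$ is large.

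For general least squares, $\widehat\theta$ is an approximation $\widehat V$ of $V$ in Frobenius norm. A further step is then needed, because a matrix $V-\widehat V$ with small Frobenius norm may still be aligned with the noise. The width $\Gamma(\V)$ controls both the entropy of $\widehat V$ and this alignment.

\section{Conclusion}\label{sec:concl}

Stability of the design is the right requirement for a regression with few coefficients, but it is much more than most coefficients of a large regression need. For well-conditioned designs with small leverage and homoskedastic errors, the exact requirement is that $\Gamma(\V)$ vanishes. For binscatter, a condition on pairs of observations justifies the usual intervals at most dots. A claim about one prespecified dot, or about all dots at once, needs either more information about the feedback or a different procedure.

\appendix

\section{Preliminary Technical Lemmas}

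Throughout, $\xi,\xi_1,\xi_2$ denote standard Gaussian vectors. We use the following standard facts. For the first three see \citet{Vershynin}; the last two are in \citet[Theorem 2.12]{HallHeyde} and \citet{Tropp}.

\begin{enumerate}
\item[(F1)] \emph{Sudakov.} A bounded set $A\subset\R^K$ is covered by at most $\exp\{C\eta^{-2}(\E\sup_{a\in A}\xi'a)^2\}$ balls of radius $\eta$ centered in $A$, where $C$ is universal.
\item[(F2)] \emph{Gaussian concentration.} If $f_1,\dots,f_L$ are $b$-Lipschitz, then $\E\max_lf_l(\xi)\le\max_l\E f_l(\xi)+b\sqrt{2\log L}$.
\item[(F3)] \emph{Sudakov--Fernique.} A $b$-Lipschitz map between Euclidean spaces multiplies the Gaussian width $\E\sup_{a\in A}\xi'a$ of a bounded set by at most $b$.
\item[(F4)] \emph{Rosenthal.} Martingale differences satisfy $\E(\sum_tD_t)^4\le C\E(\sum_t\E[D_t^2|\F_{t-1}])^2+C\sum_t\E D_t^4$.
\item[(F5)] \emph{Matrix Freedman.} Let $D_t$ be symmetric $K\times K$ martingale differences with $\|D_t\|\le h$, whose predictable quadratic variation has norm at most $v$. Then $\P[\|\sum_tD_t\|\ge\eta]\le2K\exp\{-\eta^2/(2v+2h\eta/3)\}$.
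\end{enumerate}

\begin{lem}[Embedding]\label{lem:embed}
Under Assumption~\ref{ass:err} or~\ref{ass:ls}, a copy of the data can be constructed on a space carrying a Brownian motion $W$ in a filtration $(\G_s)_{0\le s\le n}$, with the following properties. The assumption holds with $\G_t$ in place of $\F_t$. For a predictable process $\zeta$, we have $\epsilon_t=\int_{t-1}^t\zeta_s\,dW_s$. The variables $\tau_t=\int_{t-1}^t\zeta_s^2ds$ satisfy $\E[\tau_t|\G_{t-1}]=\sigma_t^2$ and $\E[\tau_t^2|\G_{t-1}]\le C$, where $\sigma_t=1$ under Assumption~\ref{ass:ls}.
\end{lem}

\begin{proof}
Let the history before $\epsilon_t$ consist of the regressors and conditional variances up to period $t$ and the errors up to period $t-1$. The moment conditions hold given this history. Take $W$ and independent uniform variables $U_0,\dots,U_n$, and let $\G_s$ be generated by $(W_u)_{u\le s}$ and $U_0,\dots,U_{\lfloor s\rfloor}$, with the usual augmentation.

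Proceed recursively. Use $U_{t-1}$ to draw the period-$t$ regressors and $\sigma_t$ from their conditional law. Then obtain $\epsilon_t$ by applying its conditional quantile function to $\Phi(W_t-W_{t-1})$. Martingale representation, conditional on $\G_{t-1}$, gives $\zeta$. The claims about $\tau_t$ follow from the It\^o isometry and the inequalities of Burkholder--Davis--Gundy and Doob.
\end{proof}

A variable constructed on this space can be moved to an enlargement of the original space by drawing it from its conditional law given the data. We therefore work on the space of Lemma~\ref{lem:embed}.

\begin{lem}[Geometry of a Class]\label{lem:net}
Let $\V$ be a class and $\Gamma=\Gamma(\V)$. There are $\delta\le C\sqrt\Gamma$ and a finite set $\mathcal N\subset\V$, with $\log|\mathcal N|\le CK\Gamma$, such that the sets $\V_U=\{V\in\V:\|V-U\|_F\le\delta\sqrt K\}$, $U\in\mathcal N$, cover $\V$. Moreover, for every $U\in\mathcal N$ and every nonrandom $K\times K$ matrix $D$,
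\begin{equation}\label{eq:align}
\E\sup_{V\in\V_U}\big\|(V^{-1/2}-U^{-1/2})D\xi\big\|^2\le CK\sqrt\Gamma\,\|D\|^2 .
\end{equation}
The constant $C$ depends only on $\Lambda$.
\end{lem}

\begin{proof}
If $\Gamma=0$, the class is a singleton and there is nothing to prove. Otherwise $0<\Gamma\le\Lambda$. Let $L(\eta)$ be the maximum over unit vectors $e$ of the least number of balls of radius $\eta$, centered in $\V e=\{Ve:V\in\V\}$, that cover $\V e$. By (F1),
\begin{equation}\label{eq:sud}
\log L(\eta)\le CK\Gamma^2/\eta^2 .
\end{equation}

\textbf{Step 1: the net.} Put $\delta=C_0\sqrt\Gamma$, with $C_0$ chosen below. Let $\mathcal N$ be a maximal subset of $\V$ whose points are more than $\delta\sqrt K$ apart in Frobenius norm. The sets $\V_U$ then cover $\V$.

Let $A$ be the difference of two distinct points of $\mathcal N$. The eigenvalues $\lambda_k$ of $A^2$ lie in $[0,\Lambda^2]$ and have mean $\bar\lambda>\delta^2$. Put $s=1/(10\Lambda^2)$ and $c_k=2s(\lambda_k-\delta^2/4)\ge-1/20$. Then $\sum_kc_k\ge\frac32sK\bar\lambda$ and $\sum_kc_k^2\le5s^2K\Lambda^2\bar\lambda=\frac12sK\bar\lambda$. For $e=\xi/\|\xi\|$, Chernoff's bound and $\log(1+c)\ge c-c^2$ give
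\[
\P[\|Ae\|\le\delta/2]=\P\Big[\sum_kc_k\xi_{(k)}^2\le0\Big]\le\prod_k(1+c_k)^{-1/2}\le\exp\{-K\delta^2/(20\Lambda^2)\},
\]
where the $\xi_{(k)}$ are the coordinates of $\xi$ in an eigenbasis of $A$.

Write $L=L(\delta/4)$. For each unit $e$, assign each $U\in\mathcal N$ to a covering ball that contains $Ue$. By Cauchy--Schwarz, at least a fraction $1/L$ of the ordered pairs $(U_1,U_2)\in\mathcal N^2$ share a ball, and so satisfy $\|(U_1-U_2)e\|\le\delta/2$. Averaging over $e$ yields
\[
1/L\le1/|\mathcal N|+\exp\{-K\delta^2/(20\Lambda^2)\}.
\]
By \eqref{eq:sud}, $\log L\le CK\Gamma/C_0^2$, so the last term is at most $L^{-2}$ when $C_0=C_0(\Lambda)$ is large. If $L\ge2$, this gives $|\mathcal N|\le2L\le L^2$. If $L=1$, the class has operator norm diameter at most $\delta/2$, so $|\mathcal N|=1$. In both cases $\log|\mathcal N|\le CK\Gamma$.

\textbf{Step 2: alignment.} Let $A$ range over $\mathcal A=\V_U-U$. Take an independent copy $\tilde\xi$ of $\xi$, and put $\xi_1=(\xi+\tilde\xi)/\sqrt2$ and $\xi_2=(\xi-\tilde\xi)/\sqrt2$, which are independent. Since $\E\|A\tilde\xi\|^2\le K\delta^2$, Jensen's inequality gives
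\[
\E\sup_A\|A\xi\|^2\le K\delta^2+\E\sup_A\big(\|A\xi\|^2-\|A\tilde\xi\|^2\big)=K\delta^2+2\E\sup_A(A\xi_1)'A\xi_2 .
\]
Condition on $\xi_1$, and cover $\mathcal A\xi_1$ by $L(\eta)$ balls of radius $\eta\|\xi_1\|$ with centers $v_l$ satisfying $\|v_l\|\le\Lambda\|\xi_1\|$. The function $\xi_2\mapsto\sup_Av_l'A\xi_2$ has mean at most $\|v_l\|\sqrt K\,\Gamma$ and is $\Lambda\|v_l\|$-Lipschitz. By (F2), the conditional mean of $\sup_A(A\xi_1)'A\xi_2$ is at most
\[
\Lambda\|\xi_1\|\Big(\eta\sqrt K+\sqrt K\,\Gamma+\Lambda\sqrt{2\log L(\eta)}\Big).
\]
Taking $\eta=\sqrt\Gamma$ in \eqref{eq:sud}, we obtain $\E\sup_A\|A\xi\|^2\le CK\sqrt\Gamma$.

If $\|D\|\le1$, then $\xi$ has the law of $D\xi+(I-DD')^{1/2}\tilde\xi$. By Jensen's inequality and scaling, $\E\sup_A\|AD\xi\|^2\le CK\sqrt\Gamma\|D\|^2$ for every $D$. Finally,
\[
V^{-1/2}-U^{-1/2}=\frac2\pi\int_0^\infty(V+\lambda^2I)^{-1}(U-V)(U+\lambda^2I)^{-1}d\lambda .
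\]
Both resolvents have norm at most $(1+\lambda^2)^{-1}$, and the second does not depend on $V$. Minkowski's inequality now gives \eqref{eq:align}.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:coupling}}

Fix $\theta$ with $p_\theta>0$. Write $\P_\theta=\P[\,\cdot\,|\widehat\theta=\theta]$ and $a=a^\theta$. Integrals without limits are over $[0,n]$.

\textbf{Step 1: removing a drift.} For a bounded simple predictable process $f$, the variable $\exp(\int f\,dW-\frac12\int f^2ds)$ has $\P$-mean one, and hence $\P_\theta$-mean at most $1/p_\theta$. By Jensen's inequality,
\[
\E_\theta\int f\,dW\le\log(1/p_\theta)+\tfrac12\E_\theta\int f^2ds .
\]
Replacing $f$ by $\lambda f$ and optimizing over $\lambda$ gives $(\E_\theta\int f\,dW)^2\le2\log(1/p_\theta)\,\E_\theta\int f^2ds$. By the Riesz representation theorem there is a predictable $\alpha$ such that, for all such $f$,
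\[
\E_\theta\int f\,dW=\E_\theta\int f\alpha\,ds,\qquad\text{and}\qquad\E_\theta\int\alpha^2ds\le2\log(1/p_\theta).
\]
Thus $\widetilde W_s=W_s-\int_0^s\alpha_u\,du$ is a continuous $\P_\theta$-martingale with quadratic variation $s$, and so it is a $\P_\theta$-Brownian motion.

Stochastic integrals are preserved under an absolutely continuous change of measure, so $M=\int a\,d\widetilde W+\int a\alpha\,ds$ under $\P_\theta$. For every vector $e$, Cauchy--Schwarz gives $(e'\int a\alpha\,ds)^2\le(e'Qe)\int\alpha^2ds$. Therefore $\int a\alpha\,ds=Q^{1/2}b$ for a vector $b$ with $\|b\|^2\le\int\alpha^2ds$.

\textbf{Step 2: freezing saturated directions.} We construct predictable orthogonal projections $\Pi_s$ such that $\widetilde Q_s=\int_0^s\Pi_ua_ua_u'\Pi_u\,du$ never exceeds $I$. Start with $s_0=0$ and $F_0=\{0\}$. After time $s_i$, let $\Pi_s$ project onto $F_i^\perp$. Continue until the first time $s_{i+1}$ at which $e'\widetilde Q_se=1$ for some unit vector $e\in F_i^\perp$, or until time $n$ if there is no such time. At $s_{i+1}$, put $F_{i+1}=\ker(I-\widetilde Q_{s_{i+1}})$.

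The increments of $\widetilde Q$ after $s_i$ annihilate $F_i$. Hence $\widetilde Q_s$ remains the identity on $F_i$ and leaves $F_i^\perp$ invariant. It follows that $\widetilde Q_s\preceq I$ and that $F_{i+1}$ strictly contains $F_i$. There are thus at most $K$ stops.

Choose an orthonormal basis $(e_l)$ of the last space $F_i$, with each vector in one of the spaces $F_{i'+1}\cap F_{i'}^\perp$. Such a vector is fixed by $\Pi_s$ up to time $s_{i'+1}$ and annihilated afterwards. In particular, $\int_0^{s_{i'+1}}(e_l'a_s)^2ds=e_l'\widetilde Q_{s_{i'+1}}e_l=1$. Consequently
\[
\int\|a-\Pi a\|^2ds=\sum_l(e_l'Qe_l-1)\le\tr(Q-I)_+ ,
\]
where $A_+$ is the positive part of a symmetric matrix $A$. Since $\|\Pi a\|^2=\|a\|^2-\|a-\Pi a\|^2$, we also have
\[
\tr(I-\widetilde Q_n)\le\tr(I-Q)+\tr(Q-I)_+=\tr(I-Q)_+ .
\]

\textbf{Step 3: completion.} Let $\xi$ be independent of everything else. On $\{\widehat\theta=\theta\}$, define
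\[
G=\int\Pi a\,d\widetilde W+(I-\widetilde Q_n)^{1/2}\xi,\qquad
r=\int(a-\Pi a)\,d\widetilde W-(I-\widetilde Q_n)^{1/2}\xi .
\]
Then $M=G+r+Q^{1/2}b$. For each $e\in\R^K$, the process $\exp(\mathrm i\,e'\int_0^s\Pi a\,d\widetilde W+\frac12e'\widetilde Q_se)$ is a bounded $\P_\theta$-martingale. Integrating out $\xi$ therefore gives $\E_\theta\exp(\mathrm i\,e'G)=\exp(-\|e\|^2/2)$. This holds for every $\theta$, so $G$ is standard Gaussian and independent of $\widehat\theta$. By the It\^o isometry and Step 2,
\[
\E_\theta\|r\|^2\le\E_\theta\big[\tr(Q-I)_++\tr(I-Q)_+\big]=\E_\theta\|Q-I\|_1 .
\]
Averaging this bound and the bound on $b$ over $\theta$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bins}}

Fix an integer $m\ge2$. We let $n\to\infty$ first and then $m\to\infty$. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $m$. Terms written $o(\cdot)$ may depend on $m$, and bounds are asserted for $n$ large given $m$. For $D\subset\R$, let $n(D)$ be the number of regressors in $D$, and let $S(D)=\sum_t\epsilon_t\I(x_t\in D)$. Put $S_j=S(\B_j)$. By Assumption~\ref{ass:gap}, there are almost surely no ties.

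\textbf{Step 1: a fine grid.} Put $u=1/(mJ)$, so that $n^2u=JN^2/m$ and $n=o(n^2u)$. Let $b_k=b_0+ku$ for $k\in\mathbb Z$, where $b_0$ is uniform on $[0,u)$, independent of everything else, and included in $\G_0$. The \emph{cells} are $I_k=(b_{k-1},b_k]$. For a sequence $\omega_t$, put $P_k^\omega=\sum_t\omega_t\I(x_t\in I_k)$.

Given the data, the cell index of $x_t$ exceeds that of $x_s$ by exactly $i$ with probability $\phi_i(x_t-x_s)$, where $\phi_i(v)=(1-|v-iu|/u)_+$. Both $\phi_0$ and $\phi_1$ have integral $u$ and vanish outside $[-2u,2u]$. Thus, for each mark, Assumption~\ref{ass:gap} gives
\[
\E\sum_k(P_{k+1}^\omega-P_k^\omega)^2=2\sum_t\E\omega_t^2+2n^2\int(\phi_0-\phi_1)g_n^\omega\,dv=o(n^2u).
\]
Define
\[
\Delta_k=\sum_{\text{marks }\omega}|P_{k+1}^\omega-P_k^\omega|+|P_k^{\epsilon^2}-P_k^{\sigma^2}|+|P_k^\tau-P_k^{\sigma^2}| .
\]
The last two differences are martingale sums, whose second moments add up over $k$ to at most $Cn$. Hence $\E\sum_k\Delta_k^2=o(n^2u)$. Put $A=m^{1/4}$. By Cauchy--Schwarz, there is a nonrandom sequence $\eta_n\to0$ with
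\begin{equation}\label{eq:flat}
\E\sum_{k:\,I_k\cap[-A,A]\ne\emptyset}\Delta_k=o(\eta_nn).
\end{equation}

\textbf{Step 2: moving the breakpoints to the grid.} Let $k_j$ be the index of the cell that contains $\hat q_j$, with $k_0=-\infty$. We show that
\begin{equation}\label{eq:edge}
\E\sum_{j=1}^J\big|S((\hat q_j,b_{k_j}])\big|\le CJ\sqrt N\,m^{-1/4}.
\end{equation}
Bisect the cells repeatedly, so that cells of level $r$ have length $u2^{-r}$. Stop at the level $R$ with $N^2\le2^R<2N^2$. The bound on the gap density and (F4) give, at level $r$,
\begin{equation}\label{eq:mom}
\E\sum_In(I)(n(I)-1)\le Cn^2u2^{-r},\qquad
\E\sum_IS(I)^4\le C\,\E\sum_In(I)^2\le C(n+n^2u2^{-r}).
\end{equation}
The second bound also holds for the sums $S^*(I)$ formed from $|\epsilon_t|-\E[|\epsilon_t|\,|\G_{t-1}]$.

For $x\in I_k$, the interval $(x,b_k]$ consists of at most one cell of each level $1,\dots,R$, together with part of the level-$R$ cell $I^*(x)$ that contains $x$. Hence $|S((x,b_k])|\le Y_k+Cn(I^*(x))$, where
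\[
Y_k=\sum_{r=1}^R\ \max_{I\subset I_k\text{ of level }r}|S(I)|+\max_{I\subset I_k\text{ of level }R}|S^*(I)| .
\]
By Minkowski's inequality and \eqref{eq:mom}, $\E\sum_kY_k^4\le C(nR^4+n^2u)\le CJN^2/m$, because $R^4=o(N)$.

Let $\chi(I)$ be the number of breakpoints in $I$. It is nonzero for at most $J$ cells of a given level, and $\chi(I)\le1+n(I)/(N-1)$. By \eqref{eq:mom}, $\E\sum_I\chi(I)^2\le CJ$ at every level. H\"older's inequality and $\chi^{4/3}\le\chi^2$ give
\[
\E\sum_k\chi(I_k)Y_k\le(CJ)^{3/4}(CJN^2/m)^{1/4}.
\]
At level $R$ we have $\sum_I\chi(I)n(I)=J+\sum_I\chi(I)(n(I)-1)_+$. This has mean at most $CJ$, by Cauchy--Schwarz and $n^2u2^{-R}\le J$. These two bounds prove \eqref{eq:edge}.

\textbf{Step 3: regular groups.} Divide the bins into groups $j_0+1,\dots,j_0+m$, where $j_0$ is a multiple of $m$; fewer than $m$ bins are left over. The \emph{cells of the group} are the $I_k$ with $k_{j_0}\le k\le k_{j_0+m}$. Put $\ell=k_{j_0+m}-k_{j_0}$. Call the group \emph{regular} if
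\[
\text{(a) }\hat q_{j_0},\hat q_{j_0+m}\in[-A,A],\qquad
\text{(b) }m^{3/2}\le\ell\le m^{5/2},\qquad
\text{(c) }\sum_{k=k_{j_0}}^{k_{j_0+m}}\Delta_k\le\eta_nN .
\]
We bound the expected fraction of bins lost to each condition.
\begin{itemize}
\item All but two of the groups that violate (a) lie entirely outside $[-A,A]$. They account for at most $Cn^{-1}\sum_t\P[|x_t|>A]+o(1)$.
\item Over the groups that satisfy (a), the values of $\ell$ sum to at most $2AmJ+1$. Those with $\ell>m^{5/2}$ account for at most $Cm^{-1/4}$.
\item By Cauchy--Schwarz, the observations of a group with $\ell<m^{3/2}$ form at least $(mN-1)^2/(m^{3/2}+1)$ ordered pairs that share a cell. The total number of such pairs is $\sum_kn(I_k)^2$, which has mean at most $CJN^2/m$. These groups account for at most $Cm^{-1/2}$.
\item A cell belongs to at most two groups that satisfy (b). By \eqref{eq:flat}, the groups that violate only (c) account for $o(1)$.
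\end{itemize}
So the expected fraction of bins outside regular groups is at most $\iota_m+o(1)$, where $\iota_m\to0$ as $m\to\infty$.

Consider a regular group. Let $p=n(I_{k_{j_0}})$, and for each mark let $\omega^\circ=P^\omega_{k_{j_0}}/p$. For $\omega=\epsilon^2$ and $\omega=\tau$, let $\omega^\circ=(\sigma^2)^\circ$. By (c), every cell of the group has $P_k^\omega=\omega^\circ p+o(N)$, with a nonrandom bound on the remainder. The group has $mN+O(1)$ observations, contains $\ell-1$ whole cells, and is contained in $\ell+1$ cells. Therefore
\[
|\ell p-mN|\le p+o(N),\qquad\text{and so}\qquad N/(2m^{3/2})\le p\le2N/\sqrt m .
\]

Interpolate the breakpoints by putting $c_{j_0+i}=k_{j_0}+\lfloor i\ell/m\rfloor$ for $0\le i\le m$. These integers are strictly increasing. Define $\mathcal C_j=(b_{c_{j-1}},b_{c_j}]$. The number of observations up to $b_{c_j}$ is within $2p+o(N)$ of $jN$, and the number up to $b_{k_j}$ is within $p+o(N)$ of $jN$. Each cell between them holds $p+o(N)$ observations, so $|c_j-k_j|\le3$. Thus $\B_j$ and $\mathcal C_j$ differ only within eight cells of the group. Since $\mathcal C_j$ consists of $\ell/m+O(1)$ cells,
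\begin{equation}\label{eq:avg}
\frac1N\sum_t\omega_t\I(x_t\in D)=\omega^\circ+O(m^{-1/2}),\qquad D\in\{\B_j,\mathcal C_j\}.
\end{equation}
This holds for the marks, which are bounded, and for $\epsilon^2$ and $\tau$, which are nonnegative.

The difference $S_j-S(\mathcal C_j)$ consists of two terms from \eqref{eq:edge} and at most six sums $S(I_k)$. As $j$ ranges over the bins of regular groups, at most $CJ$ cells appear, each at most $C$ times. By \eqref{eq:edge}, \eqref{eq:mom} and H\"older's inequality,
\begin{equation}\label{eq:swap}
\E\sum_{j\text{ regular}}|S_j-S(\mathcal C_j)|\le CJ\sqrt N\,m^{-1/4}.
\end{equation}

\textbf{Step 4: a short description.} Let $\widehat\theta$ record which groups are regular. For each regular group, let it also record $k_{j_0}$, $k_{j_0+m}$, and the number $\varsigma$ obtained by rounding $(\sigma^2)^\circ$ up to a multiple of $1/m$. The recorded left indices are strictly increasing, so they form a subset of size at most $J/m$ of a fixed set of at most $3AmJ$ integers. The same is true of the right indices. Each $\varsigma$ has at most $Cm$ possible values. Hence
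\[
H(\widehat\theta)\le CJ(\log m)/m .
\]

A value $\theta$ and the offset $b_0$ determine disjoint sets $\mathcal C_j$. For $s\in(t-1,t]$, let the $j$-th coordinate of $a_s^\theta$ be $\zeta_s\I(x_t\in\mathcal C_j)/\sqrt{N\varsigma}$ if $\theta$ declares the group of bin $j$ regular, and zero otherwise. This process is predictable. In Theorem~\ref{thm:coupling} we then have $M_j=S(\mathcal C_j)/\sqrt{N\varsigma}$ for regular $j$. The matrix $Q$ is diagonal, with $Q_{jj}=1+O(m^{-1/2})$ for regular $j$ by \eqref{eq:avg}, and $Q_{jj}=0$ otherwise. The theorem gives $G\sim\mathsf N(0,I_J)$ with
\[
\E\|M-G\|^2\le CJ\big(\iota_m+m^{-1/2}+(\log m)/m\big).
\]

Let $\bar\sigma_j^2$ be the average of $\sigma_t^2$ over bin $j$, and put $T_j^0=S_j/(\bar\sigma_j\sqrt{N_j})$. For regular $j$, \eqref{eq:avg} gives $N_j\bar\sigma_j^2/(N\varsigma)=1+O(m^{-1/2})$. With \eqref{eq:swap}, this shows that $\limsup_nJ^{-1}\sum_j\E\min\{|T_j^0-G_j|,1\}$ tends to zero as $m\to\infty$. The $T_j^0$ do not depend on $m$. Letting $m$ grow slowly with $n$, we obtain a coupling with
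\begin{equation}\label{eq:oracle}
\frac1J\sum_j\E\min\{|T_j^0-G_j|,1\}\to0 .
\end{equation}
In the same way, \eqref{eq:avg} and the bound on irregular bins give
\begin{align}
\frac1J\sum_j\min\Big\{\Big|\frac1{N_j}\sum_{x_t\in\B_j}\epsilon_t^2-\bar\sigma_j^2\Big|,1\Big\}&\to_\P0,\label{eq:var}\\
\frac1J\sum_{j<J}\big(\|\bar\bw_{j+1}-\bar\bw_j\|+|\bar\sigma_{j+1}-\bar\sigma_j|\big)&\to_\P0 .\label{eq:slow}
\end{align}
For \eqref{eq:slow}, note that the summands are bounded and that at most $J/m$ adjacent pairs straddle a group boundary.

\textbf{Step 5: the controls.} Suppose $d\ge1$. We show that $\widehat\gamma-\gamma=o_\P(N^{-1/2})$.

Let $\mathcal E=\{j:|T_j^0-G_j|>1\}$, so that $|\mathcal E|=o_\P(J)$. We first check that $\sum_{j\in\mathcal E}|S_j|=o_\P(J\sqrt N)$. Fix $A_0$, $m$ and $\eta>0$, and work on the event $\max_t|x_t|\le A_0$. Up to the terms in \eqref{eq:edge}, $S_j$ equals the sum of $S(I_k)$ over $k_{j-1}<k\le k_j$.

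Each $j$ contributes at most $1+2/\eta$ cells with $n(I_k)>\eta N$. So $\mathcal E$ contributes $o_\P(J)$ such cells. By \eqref{eq:mom} and H\"older's inequality, their absolute sums total $o_\P(J\sqrt N)$. If instead $n(I_k)\le\eta N$, then $S(I_k)$ equals the martingale sum stopped after $\lfloor\eta N\rfloor$ visits to $I_k$, whose second moment is at most $C\eta N$. Such cells contribute at most $CA_0mJ\sqrt{\eta N}$ in mean. The claim follows by taking $A_0$ large, then $m$ large, then $\eta$ small.

Together with \eqref{eq:oracle} and $\sum_{j\in\mathcal E}|G_j|\le|\mathcal E|^{1/2}\|G\|$, the claim gives $\sum_j|T_j^0-G_j|=o_\P(J)$.

Put $f_j=\bar\bw_j\bar\sigma_j\sqrt{N_j/N}$. These vectors are bounded, and $\sum_j\|f_{j+1}-f_j\|=o_\P(J)$ by \eqref{eq:slow}. Split the indices into blocks of a fixed length $L$, and replace $f_j$ by its first value in each block. By Cauchy--Schwarz, this changes $\sum_jf_jG_j$ by $o_\P(J)$. What remains is bounded by $C$ times the sum of the absolute block sums of the $G_j$, which has mean at most $CJ/\sqrt L$. As $L$ is arbitrary, $\sum_jf_jG_j=o_\P(J)$. Hence
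\[
\sum_j\bar\bw_jS_j=\sqrt N\sum_jf_jT_j^0=o_\P(J\sqrt N).
\]

Let $\widetilde\bw_t=\bw_t-\bar\bw_j$ for $x_t\in\B_j$. Then
\[
\widehat\gamma-\gamma=\Big(\sum_t\widetilde\bw_t\widetilde\bw_t'\Big)^{-1}\Big(\sum_t\bw_t\epsilon_t-\sum_j\bar\bw_jS_j+\sum_t\widetilde\bw_t\mu(x_t)\Big).
\]
The inverse is $O_\P(1/n)$. The first sum is a martingale of order $O_\P(\sqrt n)$. The last is at most $CNv_n$ in norm, because $\widetilde\bw_t$ sums to zero in each bin. Therefore
\[
\sqrt N(\widehat\gamma-\gamma)=O_\P(J^{-1/2})+o_\P(1)+O_\P(v_n\sqrt N/J)=o_\P(1).
\]

\textbf{Step 6: Studentization.} Omitting the terms in $\widehat\gamma$ when $d=0$, we have
\[
T_j=\big\{\bar\sigma_jT_j^0-\sqrt{N_j}(\bar\bw_j-\bar\bw)'(\widehat\gamma-\gamma)\big\}/\widehat\sigma_j .
\]
The second term in braces is $o_\P(1)$ uniformly in $j$. Let $o_j$ be the oscillation of $\mu$ over the observations in bin $j$, so that $\sum_jo_j\le v_n=o_\P(J)$. The triangle inequality gives
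\[
\Big|\widehat\sigma_j-\Big(\frac1{N_j}\sum_{x_t\in\B_j}\epsilon_t^2\Big)^{1/2}\Big|\le\frac{C|T_j^0|}{\sqrt{N_j}}+o_j+C\|\widehat\gamma-\gamma\| .
\]
By \eqref{eq:oracle} and \eqref{eq:var}, for each $\eta>0$ only $o_\P(J)$ bins have $|\widehat\sigma_j/\bar\sigma_j-1|>\eta$. Since $J^{-1}\sum_jG_j^2=O_\P(1)$, \eqref{eq:main} follows from \eqref{eq:oracle}. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Part (i) of Assumption~\ref{ass:gap} is immediate in each case. In case (a), let $f$ be the density of $\nu_t$. For $s<t$, the weighted law of $x_t-x_s$ has density
\[
v\mapsto\E[\omega_s\psi_t(x_s+v)f(x_s+v-\pi_t)].
\]
These functions are uniformly bounded and equicontinuous, which gives (ii).

In the other cases we verify two properties. First, the density of $x_t-x_s$ is at most $C(n/|t-s|)^a$ for some $a<1$. Second, for each $\eta\in(0,1)$, the densities with $|t-s|\ge\eta n$ are equicontinuous. These suffice, because the remaining pairs contribute at most $C\eta^{1-a}$ to $g_n^\omega$. Both properties are clear in case (c).

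In case (b), write $\rho=\rho_n$ and $d_n^2=\sum_{k<n}\rho^{2k}\in[1,n]$, and let $\varphi$ be the characteristic function of $\nu_t$. For $s<t$, put $r=\min\{t-s,\lfloor d_n^2\rfloor\}$. If $|\rho|<1$, every $k<r$ satisfies $k\le\rho^2/(1-\rho^2)$. So in all cases $\rho^{2k}\ge\exp(-1)$ for $k<r$. The characteristic function of $x_t-x_s$ at $\lambda$ is bounded by
\[
\prod_{k<r}|\varphi(\lambda\rho^k/d_n)|\le\frac1r\sum_{k<r}|\varphi(\lambda\rho^k/d_n)|^r .
\]
Since $\nu_t$ has a density, $|\varphi(y)|\le\exp(-c\min\{y^2,1\})$ for some $c>0$. The integral of the bound over $|\lambda|>L$ is therefore at most
\[
C\int_{|\lambda|>L/2}\exp(-cr\lambda^2/d_n^2)\,d\lambda+Cd_n\exp(-cr)\int_{|y|>L/(2d_n)}|\varphi(y)|\,dy .
\]
For $L=0$ this is at most $Cd_n/\sqrt r\le C\sqrt{n/(t-s)}$. If $t-s\ge\eta n$, then $r\ge\eta d_n^2/2$, and the expression tends to zero uniformly as $L\to\infty$; for the second term, treat $d_n\le\sqrt L$ and $d_n>\sqrt L$ separately. Fourier inversion gives both properties, with $a=1/2$. \qed

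\subsection{Proof of Theorem~\ref{thm:ls}}

Write $\Gamma=\Gamma(\V)$, let $E$ be the event $\{V\in\V\}$, and put $\varrho=\sqrt\Gamma+\sqrt h+\P[E^c]$. Replace $z_t$ by zero from the first $t$ at which $\|\sum_{s\le t}z_sz_s'\|>\Lambda$. This change is predictable and has no effect on $E$. We may thus assume $V\preceq\Lambda I$ everywhere, keeping the original event $E$.

Take $\mathcal N$ and $\delta$ from Lemma~\ref{lem:net}. On $E$, let $\widehat V$ be the first $U\in\mathcal N$ with $V\in\V_U$. Off $E$, let it be a fixed point of $\mathcal N$. Then $H(\widehat V)\le CK\Gamma$ and $\E\|V-\widehat V\|_1\le CK\varrho$.

\textbf{Step 1: truncation.} Put $T=1/(\sqrt\Gamma+\sqrt h)$. For $s\in(t-1,t]$, let $\zeta_s^\circ=\zeta_s\I(\int_{t-1}^s\zeta_u^2du\le T)$. Define
\[
S=\sum_tz_t\epsilon_t,\qquad S^\circ=\sum_tz_t\int_{t-1}^t\zeta_s^\circ\,dW_s,\qquad Q^\circ=\sum_tz_tz_t'\min\{\tau_t,T\}\preceq T\Lambda I .
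\]
Since $\E[(\tau_t-T)_+|\G_{t-1}]\le C/T$ and $\sum_t\|z_t\|^2\le\Lambda K$,
\[
\E\|S-S^\circ\|^2=\E\Big\|\sum_tz_tz_t'\tau_t-Q^\circ\Big\|_1\le CK/T .
\]
By orthogonality of martingale differences, $\E\|\sum_tz_tz_t'(\tau_t-1)\|_F^2\le C\,\E\sum_t\|z_t\|^4\le ChK$. Using $\|\cdot\|_1\le\sqrt K\|\cdot\|_F$, we conclude that $\E\|Q^\circ-\widehat V\|_1\le CK\varrho$.

\textbf{Step 2: coupling.} Apply Theorem~\ref{thm:coupling} with $\widehat\theta=\widehat V$ and $a_s^U=U^{-1/2}z_t\zeta_s^\circ$ for $s\in(t-1,t]$. Here $Q=\widehat V^{-1/2}Q^\circ\widehat V^{-1/2}$, so $\|Q\|\le T\Lambda$ and $\|Q-I\|_1\le\|Q^\circ-\widehat V\|_1$. We obtain $G$, independent of $\widehat V$, with
\[
\E\|\widehat V^{-1/2}S-G\|^2\le CK(\varrho+T\Gamma)\le CK\varrho .
\]

\textbf{Step 3: replacing $\widehat V$ by $V$.} On $E$,
\[
Z-G=V^{-1/2}\widehat V^{1/2}(\widehat V^{-1/2}S-G)+(V^{-1/2}-\widehat V^{-1/2})\widehat V^{1/2}G .
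\]
Given $\widehat V=U$, the vector $G$ is standard Gaussian, and $V\in\V_U$ on $E$. So \eqref{eq:align} with $D=U^{1/2}$ bounds the second term, and $\E[\I_E\|Z-G\|^2]\le CK\varrho$.

Put $Y=\widehat V^{-1/2}G$. On $E$ we have $\widehat\beta-\beta-Y=V^{-1/2}(Z-G)+(V^{-1/2}-\widehat V^{-1/2})G$. By \eqref{eq:align} with $D=I$,
\begin{equation}\label{eq:beta}
\E\big[\I_E\|\widehat\beta-\beta-Y\|^2\big]\le CK\varrho .
\end{equation}

\textbf{Step 4: the $t$-statistics.} Let $s_k^2=(V^{-1})_{kk}$ and $\hat s_k^2=(\widehat V^{-1})_{kk}$, which lie in $[1/\Lambda,1]$ on $E$. The variable $G_k^*=Y_k/\hat s_k$ is standard normal, and
\[
t_k-G_k^*=(\widehat\beta-\beta-Y)_k/s_k+(\hat s_k/s_k-1)G_k^* .
\]
On $E$, $\sum_k(\hat s_k/s_k-1)^4\le C\|V^{-1}-\widehat V^{-1}\|_F^2\le CK\delta^2$. By Cauchy--Schwarz, the squares of the second terms have expected sum at most $CK\delta$ on $E$. The first terms are bounded by \eqref{eq:beta}. \qed

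\subsection{Proof of Theorem~\ref{thm:iff}}

We drop the index $i$. Theorem~\ref{thm:ls} shows that (a) implies (b). Since $\E Y=0$, \eqref{eq:beta} shows that (a) implies (c).

For the converses, take $c=1/2$ in case (b) and $c=1$ in case (c). Let $\mathcal A=\{V^{-c}:V\in\V\}$, and define $\Gamma(\mathcal A)$ by \eqref{eq:width}.

\textbf{Step 1: a two-stage design.} Let the errors be i.i.d.\ standard normal, let $\beta=0$, and let $e$ attain the supremum in $\Gamma(\mathcal A)$. Fix an integer $R$. In the first stage, use each column of $I/\sqrt R$ as the regressor $R$ times. The Gram matrix is then $I$, and the observed score $\xi_1=\sum_tz_ty_t$ is standard Gaussian.

Next choose $V\in\V$, measurably in $\xi_1$, to maximize $e'V^{-c}\xi_1$. In the second stage, use each column of $(V-I)^{1/2}/\sqrt R$ as the regressor $R$ times. The final Gram matrix is $V$, and $h=\Lambda/R$ bounds every $\|z_t\|^2$. The sequence is admissible if $R\to\infty$.

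The final score is $S=\xi_1+(V-I)^{1/2}\xi_2$, with $\xi_2$ independent of $\xi_1$. Hence
\[
\|\E[V^{-c}S]\|\ge\E\big[e'V^{-c}\xi_1\big]=\sqrt K\,\Gamma(\mathcal A).
\]
The vector $V^{-c}S$ equals $Z$ when $c=1/2$, and $\widehat\beta-\beta$ when $c=1$. Also $\|\E Z\|^2\le\E\|Z-G\|^2$ under any coupling. So if (b) or (c) holds for the corresponding designs, then $\Gamma(\mathcal A)\to0$.

\textbf{Step 2: from $\mathcal A$ to $\V$.} Suppose $\Gamma(\mathcal A)\to0$. Fix a unit vector $e$, an integer $r$, and $\eta>0$. For each $v$ with $\|v\|\le1$, (F1) provides an $\eta$-net of $\mathcal Av$, contained in $\mathcal Av$, with at most $\exp\{CK\Gamma(\mathcal A)^2/\eta^2\}$ points.

Given $A\in\mathcal A$, put $v_0=e$, and let $v_l$ be a point of the net of $\mathcal Av_{l-1}$ nearest to $Av_{l-1}$. Every matrix in $\mathcal A$ has norm at most one, so $\|v_l\|\le1$ and $\|A^le-v_l\|\le l\eta$. As $A$ varies, the sequence $(v_1,\dots,v_r)$ takes at most $\exp\{CrK\Gamma(\mathcal A)^2/\eta^2\}=\exp\{o(K)\}$ values.

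Now fix $\eta_0>0$. Approximate $x\mapsto x^{-1/c}$ on $[1/\Lambda,1]$ within $\eta_0$ by a polynomial. Take $r$ to be its degree, and take $\eta$ small enough given its coefficients. It follows that $\V e=\{A^{-1/c}e:A\in\mathcal A\}$ is covered by $\exp\{o(K)\}$ balls of radius $2\eta_0$, uniformly in $e$. Their centers have norm at most $\Lambda+2\eta_0$. By (F2), $\Gamma(\V)\le2\eta_0+o(1)$. Since $\eta_0$ is arbitrary, (a) holds. \qed

\subsection{Proof of Corollary~\ref{coro:policy}}

Put $\eta=(h\log 2K)^{1/4}\to0$. Let $\V$ consist of the symmetric matrices within operator distance $\eta$ of the convex hull of the range of $\Sigma$. This is a class once $\eta\le1$.

For each unit vector $e$, the map $\pi\mapsto\Sigma(\pi)e$ is $L$-Lipschitz. By (F3), $\Gamma(\V)\le\eta+L\sqrt{p/K}\to0$. The matrix $n^{-1}\sum_t\Sigma(\pi_t)$ lies in the convex hull. Applying (F5) to $z_tz_t'-\E[z_tz_t'|\mathcal H_t]$, with $v=h\Lambda$, gives
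\[
\P[V\notin\V]\le2K\exp\{-\eta^2/(Ch)\}\to0 .
\]
The result follows from Theorem~\ref{thm:ls}. \qed

\end{document}
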